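# The Limit and the Exact Efficiency of Top-2m XOR Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter looking for the best $m$ of $k$ noisy options must decide which option to measure next. Top-2m XOR Thompson sampling draws two different candidate sets from the posterior and measures an option on which they disagree. Klein studied the best allocation that gives half of the effort to the true top $m$ and conjectured that the algorithm converges to it. We determine the actual limit, for every one-dimensional exponential family and every bias of the algorithm's coin, with an almost sure error of order $\sqrt{\log\log n/n}$. The conjecture has counterexamples whenever $2\le m\le k-2$ and $k\ge5$. For Gaussian and Bernoulli rewards we find the exact worst-case ratio between the optimal posterior exponent and that of the algorithm, for all $m$, $k$ and biases. This ratio is also the exact worst-case price of the constraint. The Gaussian case $m=1$ proves a conjecture of Jourdan and Degenne.

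# Chapter 1. Introduction

When observations are expensive, the choice of what to observe matters as much as the inference that follows. We consider this choice in a multi-armed bandit, where the aim is to identify the $m$ best of $k$ arms. A sampling rule is judged by the exponential rate at which the posterior probability of a wrong answer decays.

For $m=1$, Russo [8] showed that Top-Two Thompson sampling has the best rate among rules that give a prescribed share $\beta$ of the effort to the best arm. Klein [5] studied its extension to general $m$, Top-2m XOR Thompson sampling (TXTS). His main result, Proposition 3.8 of [5], concerns the best rate $\Gamma^*_{1/2}$ available when the top $m$ arms receive half of the effort. That rate is attained there by a fixed allocation that knows the true means, and convergence of TXTS to this allocation is left as a conjecture. Two questions remain:

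- Does the allocation of TXTS converge, and if so, to what and how fast?
- How much of the unconstrained optimal rate $\Gamma^*$ can the constraint lose, and how much can the algorithm lose?

Our first contribution is the *balanced allocation*, a unique allocation defined by an equal-evidence condition, and the exact worst case of its rate $\Lambda_\beta$ for Gaussian and Bernoulli rewards. For example, Gaussian rewards satisfy

$$\Gamma^*_{1/2}\ \ge\ \Lambda_{1/2}\ \ge\ \Big(\frac12+\frac{\sqrt D}{D+1}\Big)\Gamma^*,\qquad D=\max\{m,k-m\},$$

and the constant cannot be improved for either rate. We also quantify the gap between $\Lambda_{1/2}$ and $\Gamma^*_{1/2}$, which can be strictly positive.

Our second contribution is a proof that TXTS converges to the balanced allocation and that its log posterior error is $-n\Lambda_\beta+O(\sqrt{n\log\log n})$ almost surely. This holds in every one-dimensional exponential family, needs no forced exploration, and allows ties within the top set and within its complement.

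Chapter 2 fixes the model and reviews earlier work. Chapter 3 treats the balanced allocation, Chapter 4 treats the algorithm, and Chapter 5 concludes.

# Chapter 2. Background

## 2.1 Notation

Let $1\le m<k$. All rewards are independent, and those of arm $l\in[k]$ have density $h(y)\exp\{\theta_l^*T(y)-A(\theta_l^*)\}$. The parameters lie in an open interval $\mathcal J$ on which $A$ is finite and $A''>0$. We write $\mu_l=A'(\theta^*_l)$ for the means and $d(\theta\|\theta')$ for the Kullback-Leibler divergence. Gaussian rewards always have a common known variance $\sigma^2$.

We label the arms so that

$$\theta_1^*\ge\dots\ge\theta_m^*>\theta_{m+1}^*\ge\dots\ge\theta_k^* .$$

The arms of $S^*=[m]$ are the *top* arms and are denoted by $j$. The others are the *bottom* arms and are denoted by $i$. A *pair* always means $(j,i)\in S^*\times S^{*c}$.

We assume that the prior density on $\mathcal J^k$ lies within constant factors of a product $\prod_l\pi_l(\theta_l)$ of continuous, positive probability densities. This covers the bounded priors of [8] as well as independent Beta and Gaussian priors.

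The posterior after $n$ observations is $\Pi_n$. The set of parameters under which $S$ is the top-$m$ set is $\Theta_S$, and we put $\alpha_{n,S}=\Pi_n(\Theta_S)$ and $\alpha_{n,l}=\sum_{S\ni l}\alpha_{n,S}$. The conditional probability of playing arm $l$ in round $n$ is $\psi_{n,l}$, its average over the first $n$ rounds is $\bar\psi_{n,l}$, and the number of plays is $N_{n,l}$. An *allocation* is a probability vector on $[k]$. For any vector $w$ we write $w_S=\sum_{l\in S}w_l$.

The *evidence* of a pair under efforts $x,y\ge0$ is

$$C_{j,i}(x,y)=\min_{\theta\in[\theta_i^*,\theta_j^*]}\ x\,d(\theta_j^*\|\theta)+y\,d(\theta_i^*\|\theta).\tag{2.1}$$

For $x,y>0$, differentiation shows that the minimizer $\bar\theta$ and the partial derivatives satisfy

$$A'(\bar\theta)=\frac{x\mu_j+y\mu_i}{x+y},\qquad \partial_xC_{j,i}=d(\theta_j^*\|\bar\theta),\qquad \partial_yC_{j,i}=d(\theta_i^*\|\bar\theta).\tag{2.2}$$

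Thus $C_{j,i}$ is Lipschitz, is homogeneous of degree one, and vanishes on the axes. In the open quadrant its partial derivatives are positive, continuous, bounded, and homogeneous of degree zero. For Gaussian rewards,

$$C_{j,i}(x,y)=\frac{\Delta_{j,i}^2}{2\sigma^2(1/x+1/y)},\qquad \Delta_{j,i}=\mu_j-\mu_i.\tag{2.3}$$

For $w\in[0,\infty)^k$ we abbreviate $C_{j,i}(w)=C_{j,i}(w_j,w_i)$. Given $\beta\in(0,1)$, define

$$\Gamma(w)=\min_{(j,i)}C_{j,i}(w),\qquad \Gamma^*=\max_\psi\Gamma(\psi),\qquad \Gamma^*_\beta=\max_{\psi:\,\psi_{S^*}=\beta}\Gamma(\psi),$$

where $\psi$ ranges over allocations. A pair is *tight* at $w$ if $C_{j,i}(w)=\Gamma(w)$.

## 2.2 Best arm identification

For $m=1$, Russo [8] proves that Top-Two Thompson sampling attains the exponent $\Gamma^*_\beta$ and that $\Gamma^*\le2\Gamma^*_{1/2}$. Shang et al. [9] extend the convergence result to conjugate Gaussian and Beta priors.

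Jourdan and Degenne [4] conjecture, in connection with their Lemma C.6, that Gaussian rewards obey the sharper inequality

$$\Gamma^*\le\frac{2k}{(1+\sqrt{k-1})^2}\,\Gamma^*_{1/2}.\tag{2.4}$$

They show that equality holds when all suboptimal means coincide, and they support the inequality numerically.

## 2.3 Top-m arm identification

Klein's Proposition 3.8 states that $\Gamma^*_{1/2}$ bounds the exponent of every rule with $\bar\psi_{n,S^*}\to\frac12$. It also states that all pairs are tight at the constrained optimum. This second assertion is false in general, as Section 3.2 shows.

Zhang et al. [13] and You et al. [12] describe the optimum by the weaker condition that every arm lies in some tight pair. You et al. give necessary and sufficient conditions using a probability distribution on tight pairs. They also show by a simulated example that a fixed coin can miss the optimum, and they propose a coin that depends on the pair. That rule is proved optimal for Gaussian rewards and $m=1$ in [12] and [7].

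For a fixed coin and $m>1$, Shi, Peng and Zhang [10] prove consistency and a necessary balance condition, which does not determine the limit. Goldberger and Rudi [3] obtain the exponent $\Gamma^*/2$ for general $m$ with a different algorithm.

# Chapter 3. The Balanced Top-m Allocation

This chapter is deterministic. Section 3.1 defines the balanced allocation and states its guarantees. Section 3.2 gives an instance on which it is not the constrained optimum. Section 3.3 gives a condition under which a sequence of efforts approaches it. The proofs are collected in Section 3.4.

## 3.1 Characterization statements

Once the posterior has concentrated, TXTS in effect selects a pair with little evidence and divides one unit of effort between its arms in the proportion $\beta:1-\beta$. A nonnegative vector $q$ indexed by pairs therefore induces the efforts

$$\Psi(q)_j=\beta\sum_iq_{j,i},\qquad \Psi(q)_i=(1-\beta)\sum_jq_{j,i}.$$

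**Definition 3.1** An allocation $\psi$ is *balanced* if $\psi=\Psi(q)$ for a probability vector $q$ supported on pairs that are tight at $\psi$. We call $q$ a *certificate*.

This has the form of the optimality conditions in [12], with the information-based weights used there replaced by the constant $\beta$. Both arms of a supported pair have positive effort. Hence $\Gamma(\psi)>0$, and every coordinate of a balanced allocation is positive.

**Proposition 3.2** *There is exactly one balanced allocation $\psi^\beta$. Write $\Lambda_\beta=\Gamma(\psi^\beta)$. For Gaussian rewards, $\psi^\beta/\Lambda_\beta$ is the unique minimizer of*

$$F(w)=\frac1\beta\sum_j\log w_j+\frac1{1-\beta}\sum_i\log w_i\qquad\text{subject to }\Gamma(w)\ge1 .$$

With Gaussian rewards and a fair coin, the balanced allocation thus minimizes the product of the sample sizes needed for one unit of evidence. The optimal allocation minimizes their sum.

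Clearly $\Lambda_\beta\le\Gamma^*_\beta\le\Gamma^*$. To bound the gaps we ask how much effort one arm of a pair must gain when the other loses some. Define

$$E(x,y)=\frac{xy}{x+y}\quad\text{(Gaussian)},\qquad E(x,y)=x\log\Big(1+\frac yx\Big)\quad\text{(Bernoulli)}.$$

The second function corresponds to the very noisy Z-channel, whose extremal role among binary-input channels is known [6, 11].

**Lemma 3.3** *Let the rewards be Gaussian or Bernoulli, and let $C$ be the evidence of a pair, with its arguments listed in either order. Fix $0<x'<x$. For $y,y'>0$,*

$$C(x',y')\ge C(x,y)\ \Longrightarrow\ E(x',y')\ge E(x,y)\ \Longleftrightarrow\ y'\ge f(y),$$

*where $f:[0,\infty)\to[0,\infty]$ is convex, satisfies $f(0)=0$, and does not depend on the pair.*

The next lemma reduces a comparison of two allocations to comparisons on stars, in which one arm faces several others. Let $\psi=\psi^\beta$ have certificate $q$, and let $w$ satisfy $\Gamma(w)\ge\Lambda_\beta$. Call an arm *reduced* if $w_l<\psi_l$. A supported pair has $C_{j,i}(w)\ge C_{j,i}(\psi)$, so it cannot contain two reduced arms.

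The support of $q$ therefore splits into groups. Each reduced arm has one group, consisting of the supported pairs that contain it, and a final group holds the remaining pairs. For a group $G$, put

$$Q=\sum_Gq_{j,i},\qquad X=\beta\sum_Gq_{j,i}\frac{w_j}{\psi_j},\qquad Y=(1-\beta)\sum_Gq_{j,i}\frac{w_i}{\psi_i}.$$

Summed over all groups, these give $1$, $w_{S^*}$ and $w_{S^{*c}}$. In the final group $X\ge\beta Q$ and $Y\ge(1-\beta)Q$.

**Lemma 3.4** *Let the rewards be Gaussian or Bernoulli. If the group of a reduced top arm has at most $D$ pairs, then $X/(X+Y)\le\beta$ and*

$$E(X,Y/D)\ge Q\,E\big(\beta,(1-\beta)/D\big).$$

*For a reduced bottom arm the same holds with $(X,Y,\beta)$ replaced by $(Y,X,1-\beta)$.*

The largest possible loss on a star with $D$ leaves is accordingly

$$R(\beta,D)=\max_{0<b\le\beta}\frac{E\big(b,(1-b)/D\big)}{E\big(\beta,(1-\beta)/D\big)}.$$

**Theorem 3.5** *Fix $m$, $k$ and $\beta$. With suprema over all Gaussian instances, or over all Bernoulli instances,*

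$$\sup\frac{\Gamma^*}{\Lambda_\beta}=\sup\frac{\Gamma^*}{\Gamma^*_\beta}=\max\{R(\beta,k-m),\,R(1-\beta,m)\}.\tag{3.1}$$

*In both families $R(\beta,D)<1/(1-\beta)$. For Gaussian rewards,*

$$R(\beta,D)=1+\frac1{\beta(1-\beta)}\Big(\beta-\frac1{1+\sqrt D}\Big)_+^2 .\tag{3.2}$$

A fair coin therefore always retains strictly more than half of $\Gamma^*$ in these families. For $m=4$ and $k=9$, the size of the experiments in [5], the guaranteed fraction is about $0.87$ for Gaussian rewards and $0.77$ for Bernoulli rewards. For two Bernoulli arms it is $(e\log2)/2$, the constant of [6, 11].

The theorem also identifies the safest coin.

**Corollary 3.6**

*(i) For Gaussian rewards and $D=\max\{m,k-m\}$, we have $\Lambda_{1/2}\ge\big(\frac12+\frac{\sqrt D}{D+1}\big)\Gamma^*$. In particular, (2.4) holds for $m=1$.*

*(ii) For Gaussian rewards and $\beta=\frac{\sqrt m}{2+2\sqrt m}$, we have $\Lambda_\beta\ge\big(\frac12+\frac1{2+2\sqrt m}\big)\Gamma^*$ for every $k$.*

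*(iii) For Bernoulli rewards, $m=1$ and $\beta=1-e^{-1/e}$, we have $\Lambda_\beta\ge e^{-1/e}\,\Gamma^*$ for every $k$.*

*In (ii) and (iii), no other value of $\beta$ guarantees as much for all $k$.*

For Gaussian best arm identification, the choice $\beta=\frac14$ thus guarantees three quarters of the optimal exponent, however many arms there are.

Finally we compare the balanced allocation with the constrained optimum itself. Part (i) recovers the case treated by Russo.

**Theorem 3.7**

*(i) If $m\in\{1,k-1\}$, then $\Lambda_\beta=\Gamma^*_\beta$.*

*(ii) If $2\le m\le k-2$ and $k\ge5$, then every exponential family contains an instance with distinct means and $\Lambda_{1/2}<\Gamma^*_{1/2}$.*

*(iii) For Gaussian rewards and $2\le m\le k-2$,*

$$\frac{\Lambda_{1/2}}{\Gamma^*_{1/2}}\ \ge\ \frac12+\frac{\sqrt{m-1}+\sqrt{k-m-1}}{2\sqrt{m(k-m)}} .\tag{3.3}$$

*Some instance attains equality whenever $\min\{m,k-m\}\ge5\sqrt k$.*

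The right side of (3.3) equals $1$ for $(m,k)=(2,4)$. Hence $\Lambda_{1/2}=\Gamma^*_{1/2}$ on all Gaussian instances exactly when $m\in\{1,k-1\}$ or $k=4$.

## 3.2 An exemplary balanced allocation

Take Gaussian rewards, $m=2$, $k=5$, $\beta=\frac12$, and the decreasing means

$$\mu=\big(\sqrt{288},\ \sqrt{273},\ \sqrt{288}-\sqrt{260},\ 0,\ \sqrt{273}-\sqrt{315}\big).$$

We claim that $\psi=(7,8,6,5,4)/30$ is balanced. Put $u_l=28/\psi_l$, so that $u=(120,105,140,168,210)$. By (2.3) the evidence is proportional to $\Delta_{j,i}^2/(u_j+u_i)$. This ratio equals $1$ for the pairs $(1,3)$, $(1,4)$, $(2,4)$ and $(2,5)$. The identity

$$\Delta_{j,i'}^2+\Delta_{j',i}^2-\Delta_{j,i}^2-\Delta_{j',i'}^2=2(\mu_j-\mu_{j'})(\mu_i-\mu_{i'})\tag{3.4}$$

gives $\Delta_{2,3}^2>245=u_2+u_3$ and $\Delta_{1,5}^2>330=u_1+u_5$. So exactly the four listed pairs are tight, and the weights $(6,1,4,4)/15$ on them form a certificate.

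This allocation is not the constrained optimum. For small $\eta>0$, define $w$ by

$$(1/w_l)_l=(1/\psi_l)_l+\eta\,(-5,\ 4,\ 5,\ -4,\ -4).$$

No tight pair loses evidence, so $\Gamma(w)\ge\Gamma(\psi)$. To first order, the top effort changes by $(5\cdot49-4\cdot64)\eta/900<0$ and the bottom effort by $(-5\cdot36+4\cdot41)\eta/900<0$. Scaling each side back up to $\frac12$ strictly increases every coordinate. Hence $\Gamma^*_{1/2}>\Lambda_{1/2}$.

The left side of (3.4) vanishes whenever its four pairs are tight at a positive allocation. With distinct Gaussian means and $2\le m\le k-2$, no positive allocation can therefore make all pairs tight.

## 3.3 A sufficient condition for convergence

A *flow* on $[0,T]$ is a piecewise constant family $q(t)$ of probability vectors on pairs. Its cumulative effort is $w(t)=\int_0^t\Psi(q(s))\,ds$. We call the flow *$\varepsilon$-greedy* if, for all $t<T$,

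$$q_{j,i}(t)>0\ \Longrightarrow\ C_{j,i}(w(t))\le\Gamma(w(t))+\varepsilon .$$

**Proposition 3.8** *Let $\psi$ be a balanced allocation. There is a constant $K$ such that, for all $\varepsilon>0$ and $T>0$, every $\varepsilon$-greedy flow on $[0,T]$ satisfies*

$$\|w(t)-t\psi\|_\infty\le K\varepsilon\qquad(0\le t\le T).$$

In words, errors in the choice of pairs do not accumulate over time. Continuous-time models of top-two rules were used for $m=1$ in [1]. Our proof compares the arms that gain effort with those that lose it, in the spirit of the decomposition lemma for matching markets [2].

## 3.4 Proofs

We begin with Proposition 3.8, whose proof does not use uniqueness.

**Proof (Proposition 3.8)** Let $q^\circ$ be a certificate of $\psi$. Put $g(t)=\Gamma(w(t))$, which is Lipschitz and nondecreasing. Put $v(t)=g(t)\psi/\Gamma(\psi)$, so that $\Gamma(v(t))=g(t)$. Define

$$\delta_j=\frac{w_j-v_j}\beta,\qquad \delta_i=\frac{v_i-w_i}{1-\beta}.$$

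No constant below depends on $\varepsilon$, $T$ or the flow.

*Step 1: all efforts grow linearly.* Let $M_{j,i}(t)=\int_0^tq_{j,i}$. If $M_{j,i}(t)>0$, let $s\le t$ be the first time at which this value is reached. The pair is in use just before $s$. Monotonicity and continuity give

$$M_{j,i}(t)\,C_{j,i}(\beta,1-\beta)\le C_{j,i}(w(s))\le g(t)+\varepsilon .$$

Summing over pairs yields $t\le H(g(t)+\varepsilon)$, where $H=\sum_{(j,i)}1/C_{j,i}(\beta,1-\beta)$. Thus $g(t)\ge t/(2H)$ for $t\ge t_0:=2H\varepsilon$.

Also $g(t)\le\bar d\min_lw_l(t)\le\bar d\,t$, where $\bar d$ bounds the derivatives in (2.2). So for $t\ge t_0$, all coordinates of $w(t)$ and $v(t)$ lie in $[ct,t/c]$ for a constant $c>0$. For $t\le t_0$, every $|\delta_l(t)|$ is at most a constant times $\varepsilon$.

*Step 2: comparison along pairs.* Let $t\ge t_0$. By Step 1 and the mean value theorem, there is a constant $L_0\ge1$ such that, for every pair,

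$$C_{j,i}(w)-C_{j,i}(v)=a\delta_j-b\delta_i\quad\text{for some }a,b\in[1/L_0,L_0].$$

If $q_{j,i}(t)>0$, the left side is at most $\varepsilon$, because $C_{j,i}(w)\le g+\varepsilon$ and $C_{j,i}(v)\ge g$. If $q^\circ_{j,i}>0$, it is nonnegative, because $C_{j,i}(v)=g$.

Choose a constant $L>2L_0^2$ so large that $|\delta_l|\le L\varepsilon$ for $t\le t_0$. For $t\ge t_0$ we obtain

$$q_{j,i}(t)>0\Rightarrow\delta_j<L\max\{\delta_i,\varepsilon\},\qquad q^\circ_{j,i}>0\Rightarrow\delta_i<L\max\{\delta_j,\varepsilon\}.\tag{3.5}$$

*Step 3: a nonincreasing potential.* Put $\tau_r=L^{k+1-r}\varepsilon$ for $1\le r\le k+1$, and define

$$V(t)=\max_{U\subseteq[k]}\Big(\sum_{l\in U}\delta_l(t)-\sum_{r=1}^{|U|}\tau_r\Big).$$

This function is Lipschitz and nonnegative, and it vanishes for $t\le t_0$.

Take $t>t_0$ at which $V$ and $g$ are differentiable and $q$ is locally constant. Let $U$ attain the maximum and put $r=|U|$. If $r\ge1$, removing or adding one arm shows that

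$$\delta_l\ge\tau_r=L\tau_{r+1}\quad(l\in U),\qquad \delta_l\le\tau_{r+1}\quad(l\notin U).$$

Since $\tau_{r+1}\ge\varepsilon$, (3.5) has two consequences, both trivially true when $U$ is empty:

- if $q_{j,i}(t)>0$ and $j\in U$, then $i\in U$;
- if $q^\circ_{j,i}>0$ and $i\in U$, then $j\in U$.

The expression belonging to $U$ touches $V$ from below at $t$, so the two have the same derivative there. Therefore

$$V'(t)=\sum_{(j,i)}\Big(q_{j,i}(t)-\frac{g'(t)}{\Gamma(\psi)}q^\circ_{j,i}\Big)\big(\mathbb I[j\in U]-\mathbb I[i\in U]\big)\le0 .$$

This holds for almost every $t>t_0$, so $V\equiv0$. Taking singletons gives $\delta_l\le L^k\varepsilon$.

Exchanging the roles of the two sides replaces $\delta$ by $-\delta$ and leaves the argument intact. Hence $\|w-v\|_\infty\le L^k\varepsilon$. Summing coordinates gives $|t-g(t)/\Gamma(\psi)|\le kL^k\varepsilon$, and the claim follows with $K=(k+1)L^k$. □

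**Proof (Proposition 3.2)** Map a probability vector $q$ on pairs to the set of probability vectors supported on the pairs tight at $\Psi(q)$. The values of this map are nonempty and convex, and its graph is closed because the evidence is continuous. Kakutani's theorem gives a fixed point $q$, and $\psi=\Psi(q)$ is balanced.

Suppose $\psi'$ is also balanced, with certificate $q'$. The constant flow $q'$ is $\varepsilon$-greedy for every $\varepsilon>0$, so Proposition 3.8 gives $\psi'=\psi$.

Now let the rewards be Gaussian and suppose $\Gamma(w)\ge\Lambda_\beta$. Put $s_l=1/w_l-1/\psi_l$. By (2.3), $s_j+s_i\le0$ on the support of $q$. Since $\log(\psi_l/w_l)\le\psi_ls_l$,

$$F(\psi)-F(w)\le\sum_{(j,i)}q_{j,i}(s_j+s_i)\le0 .$$

The first inequality is strict unless $w=\psi$. Rescaling by $\Lambda_\beta$ finishes the proof. □

**Proof (Lemma 3.3)** For Gaussian rewards, $C$ is a multiple of $E$. With $s=1/x'-1/x>0$, we have $f(y)=y/(1-sy)$ for $y<1/s$ and $f(y)=\infty$ otherwise.

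For Bernoulli rewards, let $\mu$ and $\nu$ be the means belonging to the first and second argument. Write $\mathrm{kl}$ for the divergence as a function of the means. With $p=1/(1+u)$, (2.2) gives

$$\frac{\mathrm d\,C(1,u)}{\mathrm d\log(1+u)}=\frac{\mathrm{kl}\big(\nu,\ \nu+p(\mu-\nu)\big)}p .$$

The numerator is convex in $p$ and vanishes at $p=0$. The quotient is therefore nondecreasing in $p$, and so nonincreasing in $u$.

Thus $C(1,u)$ is a concave function of $\log(1+u)$ that vanishes at zero. It follows that $C(x,y)/E(x,y)$ is a nonincreasing function of $y/x$. The hypothesis forces $y'>y$, so $y'/x'>y/x$, and the implication follows.

Solving for $y'$ gives $f(y)=x'\big((1+y/x)^{x/x'}-1\big)$, which is convex because $x/x'>1$. □

**Proof (Lemma 3.4)** Let $j$ be the reduced arm. Then $\psi_j=\beta Q$ and $X=w_j<\beta Q$. Its partners are not reduced, so $Y\ge(1-\beta)Q$. This proves the first claim.

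Apply Lemma 3.3 with $x=\psi_j$ and $x'=w_j$. Every partner $i$ satisfies $w_i\ge f(\psi_i)$. Put $y_i=(1-\beta)q_{j,i}\le\psi_i$. Convexity and $f(0)=0$ give

$$Y=\sum_i\frac{y_i}{\psi_i}w_i\ \ge\ \sum_i\frac{y_i}{\psi_i}f(\psi_i)\ \ge\ \sum_if(y_i)\ \ge\ D\,f\Big(\frac{(1-\beta)Q}D\Big).$$

The last step is Jensen's inequality, after padding the sum with zeros to $D$ terms. The equivalence in Lemma 3.3 and the homogeneity of $E$ give the second claim. Bottom arms are treated symmetrically. □

**Proof (Theorem 3.5)** Let $\rho\ge1$ be the right side of (3.1).

*Upper bound.* Let $\psi^*$ attain $\Gamma^*$ and put $w=(\Lambda_\beta/\Gamma^*)\psi^*$. Consider the group of a reduced top arm, and set $D=k-m$ and $b=X/(X+Y)\le\beta$. Lemma 3.4 gives

$$(X+Y)\,E\big(b,(1-b)/D\big)\ge Q\,E\big(\beta,(1-\beta)/D\big),$$

so $X+Y\ge Q/\rho$. The same conclusion holds for reduced bottom arms, with $D=m$, and for the final group. Summing over groups gives $\Lambda_\beta/\Gamma^*\ge1/\rho$.

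*Lower bound.* Since $\Lambda_\beta\le\Gamma^*_\beta$, it suffices to prove $\sup\Gamma^*/\Gamma^*_\beta\ge\rho$. Let $D=k-m$, let $\eta\downarrow0$, and give the arms $j<m$ mean $\frac12$.

- For Gaussian rewards, give arm $m$ mean $\sigma\sqrt{2\eta}$ and the bottom arms mean $0$.
- For Bernoulli rewards, give arm $m$ mean $\eta$ and the bottom arms mean $\eta^2$.

For $x,y>0$ we have $C_{j,i}(x,y)/\eta\to\infty$ when $j<m$, and $C_{m,i}(x,y)/\eta\to E(x,y)$. To check the Bernoulli limit, put $p=x/(x+y)$. The minimizing mean is asymptotic to $p\eta$, so the limit is $x(\log(1/p)-1+p)+yp=x\log(1/p)$.

Under the constraint, arm $m$ receives at most $\beta$ and some bottom arm receives at most $(1-\beta)/D$. Hence

$$\limsup\Gamma^*_\beta/\eta\le E\big(\beta,(1-\beta)/D\big).$$

Without the constraint, give $b$ to arm $m$ and $(1-b)/D$ to each bottom arm, and mix in an arbitrarily small multiple of the uniform allocation. This shows that $\liminf\Gamma^*/\eta\ge E(b,(1-b)/D)$.

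The supremum is therefore at least $R(\beta,k-m)$. The reflection $\mu\mapsto1-\mu$ exchanges $(m,\beta)$ with $(k-m,1-\beta)$ and gives the other term.

*The function $R$.* The maximum defining $R$ is attained, since the numerator tends to zero as $b\downarrow0$. For $b\le\beta$, homogeneity and monotonicity of $E$ bound the ratio by $(1-b)/(1-\beta)<1/(1-\beta)$.

For Gaussian rewards, $1/E(b,(1-b)/D)=1/b+D/(1-b)$. This is convex in $b$, with minimum $(1+\sqrt D)^2$ at $b_D=1/(1+\sqrt D)$. So $R=1$ if $\beta\le b_D$. Otherwise $R=b_D^2/\beta+(1-b_D)^2/(1-\beta)$, which is (3.2). □

**Proof (Corollary 3.6)** By (3.2), $R(\frac12,D)=2(D+1)/(1+\sqrt D)^2$, which increases with $D\ge1$. This proves (i).

In both families $D\,E(b,(1-b)/D)\to1-b$ as $D\to\infty$, so $\sup_DR(\beta,D)=1/(1-\beta)$. The worst ratio over all $k$ is thus

$$\max\{1/(1-\beta),\ R(1-\beta,m)\}.$$

The first term increases strictly with $\beta$.

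For Gaussian rewards and $\beta\le b:=\sqrt m/(1+\sqrt m)$, the second term is $b^2/\beta+(1-b)^2/(1-\beta)$. It decreases strictly on this range and equals the first term at $\beta=b/2$.

For Bernoulli rewards, $E(b,1-b)=b\log(1/b)$ has maximum $1/e$ at $b=1/e$. For $m=1$ and $\beta\le1-1/e$, the second term is therefore $1/\big(e(1-\beta)\log\frac1{1-\beta}\big)$. It decreases strictly on this range and equals the first term at $\beta=1-e^{-1/e}$. □

**Proof (Theorem 3.7)** Put $r=\Lambda_\beta/\Gamma^*_\beta$, and let $w$ be $r$ times a constrained optimal allocation. Then $\Gamma(w)=\Lambda_\beta$. If $r<1$, each side contains a reduced arm.

(i) If one side has a single arm, every pair is supported, because every arm has positive effort. Then $r<1$ would put two reduced arms in one supported pair, which is impossible.

(ii) Suppose $k-m\ge3$. Let $a_1,\dots,a_5$ be the means of Section 3.2 and fix $\theta_0\in\mathcal J$. Give five arms the parameters $\theta_0+\eta a_l$. Give $m-2$ further arms fixed distinct parameters above $\theta_0$, and the remaining arms fixed distinct parameters below $\theta_0$.

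We have $d(\theta\|\theta')=\frac12A''(\xi)(\theta-\theta')^2$ for some $\xi$ between $\theta$ and $\theta'$. So as $\eta\downarrow0$, the evidence divided by $\eta^2A''(\theta_0)$ converges uniformly on $[0,1]^2$ to that of the example with $\sigma=1$, for pairs among the five arms. For every other pair it diverges at positive efforts. Lemma A.1 and Section 3.2 give $\Lambda_{1/2}<\Gamma^*_{1/2}$ for small $\eta$.

If $k-m=2$, then $m\ge3$, and we use the reflected example.

(iii) Define angles by $\tan\omega_+=\sqrt{k-m-1}$ and $\cot\omega_-=\sqrt{m-1}$, so that $0<\omega_-\le\pi/4\le\omega_+<\pi/2$. Put $\phi=(\omega_++\omega_-)/2$ and $\gamma=(\omega_+-\omega_-)/2$. The right side of (3.3) equals $\frac12(1+\cos2\gamma)=\cos^2\gamma$.

Assume $r<1$. Each side has a reduced arm, and reduced arms are not partners. So the group of a reduced top arm has at most $k-m-1$ pairs, and that of a reduced bottom arm has at most $m-1$. Lemma 3.4 then reads

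$$\frac{\cos^2\omega}X+\frac{\sin^2\omega}Y\le\frac2Q,$$

with $\omega=\omega_+$ for top arms and $\omega=\omega_-$ for bottom arms. The Cauchy-Schwarz inequality gives

$$X\cos^2\phi+Y\sin^2\phi\ \ge\ \frac Q2\cos^2(\phi-\omega)=\frac Q2\cos^2\gamma .$$

The final group satisfies the same bound, since $X,Y\ge Q/2$ there. Summing and using $w_{S^*}=w_{S^{*c}}=r/2$ gives $r\ge\cos^2\gamma$.

*Equality.* Suppose $m_0=\min\{m,k-m\}\ge5\sqrt k$. Take $2\sigma^2=1$, put $z=(2k)^{1/4}$, and choose

$$\mu_j=\sqrt m\ \ (j<m),\qquad \mu_m=z,\qquad \mu_{m+1}=0,\qquad \mu_i=z-\sqrt{k-m}\ \ (i>m+1).$$

We have $z\le(2-\sqrt2)\sqrt{m_0}\le\sqrt m+\sqrt{k-m}-\sqrt k$. So the means are correctly ordered, and $\Delta_{j,i}^2\ge k$ whenever $j<m$ and $i>m+1$. Consequently a positive vector $w$ has $\Gamma(w)=1$ if

$$\frac1{w_j}+\frac1{w_{m+1}}=m\ \ (j<m),\qquad \frac1{w_m}+\frac1{w_i}=k-m\ \ (i>m+1),\qquad \frac1{w_m}+\frac1{w_{m+1}}\le z^2.\tag{3.6}$$

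The pairs appearing in the two equalities are then tight.

One solution is $w_m=w_{m+1}=1$, $w_j=1/(m-1)$ and $w_i=1/(k-m-1)$. The allocation $w/4$ is balanced, with certificate $q_{j,m+1}=w_j/2$ and $q_{m,i}=w_i/2$ for $j<m$ and $i>m+1$. Thus $\Lambda_{1/2}=\frac14$.

A second solution is

$$w_m=\frac{\cos\gamma\cos\omega_+}{\cos\phi},\quad w_i=\frac{\cos\gamma\sin\omega_+}{(k-m-1)\sin\phi},\quad w_{m+1}=\frac{\cos\gamma\sin\omega_-}{\sin\phi},\quad w_j=\frac{\cos\gamma\cos\omega_-}{(m-1)\cos\phi}.$$

Indeed, the first two sums in (3.6) equal $1/\sin^2\omega_-=m$ and $1/\cos^2\omega_+=k-m$. Since $\gamma<\pi/4$, the third satisfies

$$\frac{\sqrt{k-m}\,\cos\phi+\sqrt m\,\sin\phi}{\cos\gamma}\le\sqrt{2k}=z^2.$$

Each side has total effort $2\cos^2\gamma$. Hence $\Gamma^*_{1/2}\ge1/(4\cos^2\gamma)$, which forces equality in (3.3). □

# Chapter 4. Top-2m XOR Thompson sampling

We now show that the algorithm follows the balanced allocation. Section 4.1 describes the rule, Section 4.2 states the results, and Section 4.3 proves them.

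## 4.1 Algorithm

**Algorithm 1** Round $n$ of TXTS with coin bias $\beta$.

1. Draw a parameter from $\Pi_{n-1}$ and let $S_1$ be its top-$m$ set.
2. Draw further independent parameters from $\Pi_{n-1}$ until one has a top-$m$ set $S_2\ne S_1$.
3. Choose $J$ uniformly from $S_1\setminus S_2$ and $I$ uniformly from $S_2\setminus S_1$.
4. Play $J$ with probability $\beta$ and $I$ otherwise. Update the posterior.

The two set differences have the same size. For $\beta=\frac12$ the played arm is therefore uniform on the symmetric difference, which is Algorithm 4 of [5]. For $m=1$ the rule is Russo's.

## 4.2 Analysis

Put $e_n=\sqrt{(n+3)\log\log(n+3)}$. Constants in $O(\cdot)$ may depend on the instance, the prior, $\beta$ and the sample path.

The first lemma is a quantitative form, for pairwise events, of Russo's Proposition 5 [8].

**Lemma 4.1** *Under any sampling rule, almost surely $N_n=n\bar\psi_n+O(e_n)$, and for every pair*

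$$\log\Pi_n(\theta_i\ge\theta_j)=-C_{j,i}(N_n)+O(e_n).$$

*Consequently $\log\Pi_n(\Theta^c_{S^*})=-\Gamma(N_n)+O(e_n)$.*

In particular, no rule has an exponent above $\Gamma^*$, and no rule with $\bar\psi_{n,S^*}\to\beta$ has an exponent above $\Gamma^*_\beta$.

The second lemma is consistency. Versions of it appear in [8, 5, 10], and we include a proof for our class of priors.

**Lemma 4.2** *Under Algorithm 1, $\alpha_{n,S^*}\to1$ almost surely.*

Together the lemmas show that the algorithm generates an approximately greedy flow. Proposition 3.8 then determines its limit.

**Theorem 4.3** *For every $m$, $k$ and $\beta\in(0,1)$, Algorithm 1 satisfies, almost surely,*

$$\|\bar\psi_n-\psi^\beta\|_\infty=O\Big(\sqrt{\tfrac{\log\log n}n}\Big),\qquad \log\Pi_n(\Theta^c_{S^*})=-n\Lambda_\beta+O\big(\sqrt{n\log\log n}\big).$$

All statements about $\Lambda_\beta$ in Chapter 3 are therefore statements about the exact exponent of the algorithm. Theorem 3.5 gives its worst-case efficiency, and Theorem 3.7(ii) disproves the conjecture that it always converges to the constrained optimum.

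## 4.3 Proofs

**Proof (Lemma 4.1)** The process $N_n-n\bar\psi_n$ is a martingale with bounded increments. The maximal Azuma-Hoeffding inequality at dyadic times and the Borel-Cantelli lemma show that it is $O(e_n)$.

Generate the reward sequence of each arm in advance. Let $P_{l,N}$ be the posterior obtained from $\pi_l$ and the first $N$ rewards of arm $l$. By the assumption on the prior, $\Pi_n$ lies within constant factors of $\bigotimes_lP_{l,N_{n,l}}$.

The density of $P_{l,N}$ is proportional to $\pi_l(x)e^{-\ell_N(x)}$, where

$$\ell_N(x)=N\,d(\theta_l^*\|x)-(x-\theta_l^*)Z_N$$

and $Z_N$ is the centered sum of the sufficient statistics. The law of the iterated logarithm gives $Z_N=O(e_N)$.

Fix $[a,b]\subset\mathcal J$ with all true parameters in its interior. We claim that, uniformly in $x\in[\theta_l^*,b]$,

$$\log P_{l,N}(\theta_l\ge x)=-N\,d(\theta_l^*\|x)+O(e_N),\tag{4.1}$$

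and likewise for lower tails with $x\in[a,\theta_l^*]$.

For large $N$ we have $\ell_N'(b)>0$, so the convex function $\ell_N$ increases to the right of $b$. Hence $\ell_N\ge Nd(\theta_l^*\|x)-O(e_N)$ on the whole tail. Since $\pi_l$ has mass one, this bounds the unnormalized tail integral from above. Integrating over $[x,x+1/N]$, where $\pi_l$ is uniformly bounded below, gives the matching lower bound.

Lower tails are symmetric. Adding the two tails at $x=\theta^*_l$ shows that the normalizing constant is $e^{O(e_N)}$. The finitely many small values of $N$ are absorbed into the constant, since the densities are positive. This proves (4.1).

The event $\{\theta_i\ge\theta_j\}$ contains $\{\theta_j\le\bar\theta\le\theta_i\}$, where $\bar\theta$ attains the minimum in $C_{j,i}(N_n)$. With (4.1) this gives the lower bound.

For the upper bound, take equally spaced points $\theta_i^*=x_0<\dots<x_n=\theta_j^*$. The event is covered by $\{\theta_j\le x_0\}$, $\{\theta_i\ge x_n\}$, and the $n$ events $\{\theta_j\le x_{r+1},\ \theta_i\ge x_r\}$. Across one grid cell, $N_{n,j}\,d(\theta_j^*\|\cdot)$ changes by $O(1)$. So each of these $n+2$ events has probability at most $\exp\{-C_{j,i}(N_n)+O(e_n)\}$, and $\log(n+2)=O(e_n)$.

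The last statement follows because $\Theta^c_{S^*}$ is the union of the finitely many events $\{\theta_i\ge\theta_j\}$. □

**Proof (Lemma 4.2)** By (4.1), $P_{l,N}$ concentrates at $\theta_l^*$ as $N\to\infty$. It therefore suffices to show that every arm is played infinitely often. Concentration also gives $\inf_NP_{l,N}([a,b])>0$ for every arm.

Suppose arm $l$ is played finitely often. Its one-arm posterior is eventually constant and gives positive mass both below $a$ and above $b$. So the posterior probabilities that $l$ is the worst arm and that $l$ is the best arm stay bounded away from zero. The same is then true of $1-\alpha_{n,l}$ and $\alpha_{n,l}$.

Considering only the first two draws of a round gives

$$\psi_{n+1,l}\ge\frac\beta m\,\alpha_{n,l}(1-\alpha_{n,l}).$$

Thus $\sum_n\psi_{n,l}=\infty$. By Lévy's conditional Borel-Cantelli lemma, this is almost surely incompatible with finitely many plays. □

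**Proof (Theorem 4.3)** Fix a sample path on which both lemmas hold. Let $q_s$ be the conditional law of $(J,I)$ in round $s+1$, given the past and the event $S_1=S^*$. It is a probability vector on pairs, and

$$\|\psi_{s+1}-\Psi(q_s)\|_\infty\le1-\alpha_{s,S^*}.\tag{4.2}$$

Given $S_1=S^*$, the draw defining $S_2$ has law $\Pi_s(\,\cdot\mid\Theta^c_{S^*})$. The outcome $(J,I)=(j,i)$ requires $\theta_i\ge\theta_j$ in that draw. By Lemma 4.1 there is a finite $B\ge0$ such that, for all $s$,

$$q_{s,j,i}\le\frac{\Pi_s(\theta_i\ge\theta_j)}{\Pi_s(\Theta^c_{S^*})}\le\exp\{\Gamma(N_s)-C_{j,i}(N_s)+Be_s\}.$$

Each pair with $C_{j,i}(N_s)>\Gamma(N_s)+(B+1)e_s$ thus has mass at most $\exp(-e_s)$, which is summable in $s$. Move the mass of these pairs to a pair that is tight at $N_s$, and call the result $\tilde q_s$.

Consider the flow $q(t)=\tilde q_{\lfloor t\rfloor}$, with cumulative effort $w(t)$, and put

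$$\varepsilon_n=e_n+\sum_{s<n}(1-\alpha_{s,S^*}).$$

The first statement of Lemma 4.1, the bound (4.2), and the summability of the moved mass give

$$\sup_{t\le n}\|w(t)-N_{\lfloor t\rfloor}\|_\infty=O(\varepsilon_n).$$

Since the evidence is Lipschitz, the flow restricted to $[0,n]$ is $O(\varepsilon_n)$-greedy. Proposition 3.8 yields

$$N_n=n\psi^\beta+O(\varepsilon_n).\tag{4.3}$$

Lemma 4.2 gives $\varepsilon_n=o(n)$, so $\Gamma(N_n)/n\to\Lambda_\beta>0$. By Lemma 4.1, $1-\alpha_{n,S^*}$ then decays exponentially and is summable. Hence in fact $\varepsilon_n=O(e_n)$. Inserting this into (4.3) and applying Lemma 4.1 once more proves both claims. □

# Chapter 5. Conclusion

Top-2m XOR Thompson sampling converges to the balanced allocation in every one-dimensional exponential family. That allocation is optimal under the constraint when one side has a single arm, but it need not be otherwise. For Gaussian and Bernoulli rewards, its worst-case loss against the unconstrained optimum equals the worst-case loss of the constraint alone, and both are given by (3.1).

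Two constants remain undetermined. For $k\ge5$ we have shown (3.3) to be sharp only when $\min\{m,k-m\}\ge5\sqrt k$. Also, our constant in Proposition 3.8 grows at least exponentially in $k$, and we do not know its true order.

# Appendix A. A useful technical statement

**Lemma A.1** *Consider instances indexed by $r$, with the same $m$ and $k$, and scale factors $c_r>0$. Let a fixed set of arms, the core, meet both sides, and let a limit instance be given on the core. Suppose that $c_rC^{(r)}_{j,i}$ converges uniformly on $[0,1]^2$ to the limit evidence for pairs within the core, and diverges pointwise on $(0,1]^2$ for all other pairs. Then*

$$c_r\Lambda^{(r)}_\beta\to\Lambda_\beta,\qquad \liminf_rc_r\Gamma^{*(r)}_\beta\ge\Gamma^*_\beta,$$

*where the right sides refer to the limit instance.*

**Proof** The sequence $c_r\Lambda_\beta^{(r)}$ is bounded, since it is at most $c_rC^{(r)}_{j,i}(1,1)$ for any core pair. Take any subsequence along which the certificates converge to some $q$.

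If $q_{j,i}>0$, the pair is eventually tight and both of its efforts are bounded below. It must therefore be a core pair. Moreover, $c_r\Lambda^{(r)}_\beta\to C_{j,i}(\Psi(q))$ along the subsequence, and this limit is at most the evidence of every core pair at $\Psi(q)$. So $\Psi(q)$ is balanced for the limit instance, and uniqueness gives the first claim.

For the second claim, take a constrained optimal allocation on the core. Mix it, with weight $\eta$, with a strictly positive allocation on all arms whose top share is $\beta$. This gives $\liminf_rc_r\Gamma^{*(r)}_\beta\ge(1-\eta)\Gamma^*_\beta$. Now let $\eta\downarrow0$. □

# Bibliography

[1] A. Bandyopadhyay, S. Juneja, and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. In *Advances in Neural Information Processing Systems*, 2024.

[2] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53(4), 1985.

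[3] M. Goldberger and N. Rudi. A simple and general approach to top-k selection. arXiv:2610.26407, 2026.

[4] M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2210.05431.

[5] K. Klein. *Simple Bayesian Algorithm for Top-m Arm Identification*. Master thesis, ETH Zürich, 2019.

[6] E. E. Majani and H. Rumsey. Two results on binary-input discrete memoryless channels. In *IEEE International Symposium on Information Theory*, 1991.

[7] C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

[8] D. Russo. Simple Bayesian algorithms for best arm identification. arXiv:1602.08448, 2016.

[9] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In *International Conference on Artificial Intelligence and Statistics*, 2020.

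[10] X. Shi, Y. Peng, and G. Zhang. Top-two Thompson sampling for contextual top-$m_c$ selection problems. arXiv:2306.17704, 2023.

[11] N. Shulman and M. Feder. The uniform distribution as a universal prior. *IEEE Transactions on Information Theory*, 50(6), 2004.

[12] W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. In *Conference on Learning Theory*, 2023. arXiv:2205.12086.

[13] G. Zhang, Y. Peng, J. Zhang, and E. Zhou. Asymptotically optimal sampling policy for selecting top-m alternatives. arXiv:2111.15172, 2021.
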